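# Sharp leverage thresholds for always-shorter empirical Bayes confidence intervals under exchangeable random effects

Claude

*Autonomous unpublished manuscript*

## Abstract

An empirical Bayes confidence interval for a small area mean should reach its nominal coverage and be shorter than the direct interval in every sample. Hirose (2017) pursued these goals for high-leverage designs, with normal random effects and asymptotic coverage. We determine exactly when both can be met in finite samples if the random effects are only assumed to be exchangeable. The sampling errors are normal with known, possibly unequal, variances. The answer is a rank condition on three row-permuted copies of the design matrix. For $m$ areas and $p$ regressors, consisting of an intercept and generic covariates, such an interval exists if and only if the average leverage $p/m$ is less than $1/2$. A regression-equivariant one exists if and only if $p/m<1/3$. For fixed $p$, leverages of order $1/m$, sampling variances bounded above and below, and large $m$, we construct a randomized equivariant interval that keeps both guarantees. Its expected length tends to that of the best always-shorter oracle interval under every i.i.d. random effect distribution with finite variance. Finally, for a dense set of designs with $2\le p<m\le 2p$, the equivariant problem has no solution even if the random effects are i.i.d.

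## 1 Introduction

Direct survey estimates for small areas are often too variable to be useful, so information is borrowed from other areas through a regression model. We consider the model of Fay and Herriot (1979) with its second normality assumption removed:

$$
\begin{aligned}
&\text{Level 1:}\quad y=\theta+e,\qquad e_j\overset{ind.}{\sim}N(0,D_j),\quad j=1,\dots,m;\\
&\text{Level 2:}\quad \theta=X\beta+u,\qquad (u_1,\dots,u_m)\ \text{exchangeable and independent of }e.
\end{aligned}\tag{1}
$$

The variances $D_j>0$ are known. The $m\times p$ matrix $X$ has rank $p$, rows $x_j'$, and first column $\mathbf 1$. Both $\beta$ and the law of $u$ are unknown. Level 2 includes i.i.d. effects with any distribution, as well as a fixed list of effects assigned to the areas at random. We write $H=X(X'X)^{-1}X'$. Its diagonal elements are the leverages $h_j$, whose average is $p/m$.

Fix an area $i$ and $\alpha\in(0,1)$. Let $z$ be the upper $\alpha/2$ point of the standard normal law, whose density and distribution function are $\phi$ and $\Phi$. As in Morris (1983), coverage refers to the joint law of $(y,\theta)$. It concerns the given area, with its own $x_i$ and $D_i$, and is not averaged over areas. The direct interval $I_i^D:y_i\pm z\sqrt{D_i}$ has coverage exactly $1-\alpha$.

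For $u_j\overset{i.i.d.}{\sim}N(0,A)$ with known $(\beta,A)$, the Bayes interval has length $2z\sqrt{g_{1i}(A)}$, where $g_{1i}(A)=AD_i/(A+D_i)$. The plug-in version of Cox (1975) is shorter than $I_i^D$, but has coverage error $O(m^{-1})$. Analytic and bootstrap calibrations reduce this error without guaranteeing a shorter interval (Datta et al. 2002; Chatterjee et al. 2008).

Yoshimori and Lahiri (2014) obtained an always-shorter interval with error $O(m^{-3/2})$ by adjusting the residual likelihood. Their existence condition is $m>(p+4)/(1-h_i)$. Hirose (2017) introduced a non-area-specific adjustment and, at the usual confidence levels, relaxed the condition to $m>p+4$. Sen et al. (2025) gave such intervals a Bayesian interpretation. These conditions ensure that a particular variance estimate exists. They leave open how much leverage is compatible with the goal itself.

Few finite-sample results are available. In the balanced normal model without covariates, He (1992) proved that recentering $I_i^D$ can raise its coverage, and supported a shorter interval numerically; see Casella and Hwang (2012). Qiu et al. (2018) obtained finite-sample coverage in a balanced normal model. The intervals of Burris and Hoff (2020) are exact for every $\theta$, but can be longer than $I_i^D$. Without normal random effects, Armstrong et al. (2022) obtained asymptotic average coverage and left finite-sample guarantees as an open problem. Xie (2026) and Kim and Sen (2026) studied nonparametric approximations to oracle intervals.

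This study asks for the following properties under model (1).

**Desired properties**

- **(i)** The coverage is at least $1-\alpha$ for every $\beta$ and every exchangeable law of $u$.
- **(ii)** The length is less than $2z\sqrt{D_i}$ for every $y$.
- **(iii)** The interval is equivariant: $I_i(y+Xb)=I_i(y)+x_i'b$ for all $b$.
- **(iv)** For i.i.d. effects with finite variance, the expected length tends to the smallest value possible for an always-shorter interval of coverage at least $1-\alpha$ when $\beta$ and the effect distribution are known.

We characterize all designs that admit (i)–(ii), and all that admit (i)–(iii). With normal effects, $h_i<1$ and three residual degrees of freedom are enough for the corresponding properties (Remark 1). With exchangeable effects, each generic covariate costs two areas, or three under equivariance. For example, with $m=100$, $p=50$ and generic covariates, no procedure has both (i) and (ii), although 50 residual degrees of freedom remain.

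Several ingredients are classical. Small shrinkage of the form $x/(a+|x|^2)$ is due to Stein (1956), and Brown (1966) and Joshi (1967) applied it to confidence sets. Eliminating regression coefficients across permuted copies of a design is an idea from exact testing (Lei and Bickel 2021; Guan 2024; Wen et al. 2025). Our converse uses Hunt–Stein averaging and the method of Blyth (1951), in the energy form associated with Brown (1971). The step that produces the sharp condition is a repeated averaging over subspaces chosen according to the competing procedure.

The following conditions are used only in Theorem 3.

**Regularity conditions**

- **R1** $p$ is fixed and $\max_jh_j\le C_0/m$ for a constant $C_0$.
- **R2** $D_i$ is fixed and $C_0^{-1}\le D_j/D_i\le C_0$ for all $j$.

## 2 Always-shorter confidence intervals based on permuted designs

Let $\iota_1,\dots,\iota_m$ and $f_1,f_2,f_3$ be the standard bases of $\mathbb R^m$ and $\mathbb R^3$, and let $\mathcal C(\cdot)$ denote a column space. We consider two conditions on the design.

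- **(C)** There are permutation matrices $P_1,P_2,P_3$ and a $3\times m$ matrix $L$ such that
$$LP_k\iota_i=f_k\quad(k=1,2,3),\qquad LP_1X=LP_2X=LP_3X.$$
- **(C0)** The same holds with $LP_1X=LP_2X=LP_3X=0$.

We may take $P_1=I$, on replacing $L$ by $LP_1$ and $P_k$ by $P_1'P_k$. The conditions then say that $\iota_i,P_2\iota_i,P_3\iota_i$ are linearly independent modulo

$$\mathcal C(P_2X-X,\ P_3X-X)\quad\text{for (C)},\qquad \mathcal C(X,\ P_2X,\ P_3X)\quad\text{for (C0)}.\tag{2}$$

Thus (C0) is a leverage condition for an augmented design. A $3\times3$ principal block of the hat matrix of $(X,P_2X,P_3X)$, corresponding to three distinct areas, must have all eigenvalues below one.

Under (C), put $w_k=LP_ky/\sqrt{D_i}\in\mathbb R^3$, with $k$th coordinate $w_{kk}$. For small $\epsilon>0$, let $Q(x)=\epsilon^{-2}+|x|^2$ and define

$$
I_i^S:\quad y_i-\epsilon\sqrt{D_i}\sum_{k=1}^3\frac{w_{kk}}{Q(w_k)}\ \pm\ z\sqrt{D_i}\left\{1-\epsilon^2\sum_{k=1}^3\frac1{Q(w_k)}\right\}.\tag{3}
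$$

**Theorem 1.** Consider model (1).

1. Suppose that (C) holds. There is $\epsilon_0>0$, depending only on $\alpha$ and an upper bound for $\|L\|^2\max_jD_j/D_i$, such that $I_i^S$ has properties (i) and (ii) for $0<\epsilon\le\epsilon_0$. More precisely,
$$\Pr(\theta_i\in I_i^S)\ge1-\alpha+\epsilon z\phi(z)\,E\big[1/Q(LP_1\theta/\sqrt{D_i})\big].\tag{4}$$
If $L$ is chosen as in (C0), the interval also has property (iii).
2. Suppose that (C) fails. Let a confidence set, possibly randomized, have property (i) and expected length at most $2z\sqrt{D_i}$ for every $\beta$ and every exchangeable law. Then it coincides with $I_i^D$ up to null sets.
3. If (C0) fails, the conclusion of part 2 holds for equivariant confidence sets.

In particular, (i)–(ii) can be attained if and only if (C) holds, and (i)–(iii) if and only if (C0) holds.

The proof is given in Appendix A. Neither condition involves $\alpha$ or the sampling variances. The construction works because the three vectors $LP_k\theta$ have the same law, while $y_i$ enters a different coordinate of each $w_k$. A single area therefore collects all three terms of the divergence in Stein's argument.

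We next evaluate the conditions for generic covariates.

**Theorem 2.** Let $m\ge p$ and $X=(\mathbf 1,Z)$. For all $Z$ outside a proper algebraic subset of $\mathbb R^{m\times(p-1)}$, and hence for almost all $Z$, the following hold for every area.

1. An interval with properties (i)–(ii) exists if and only if $p/m<1/2$.
2. An interval with properties (i)–(iii) exists if and only if $p/m<1/3$.

In both cases one can take $P_k=P^{k-1}$ in (3), where $P$ is the cyclic shift of the $m$ areas.

For $p=1$, the minimum numbers of areas are three and four, which are familiar from shrinkage toward zero and toward the grand mean.

**Remark 1.** The proof of Theorem 1(1) uses only that $P_1u,P_2u,P_3u$ have the same law. If $u\sim N(0,AI)$, any orthogonal matrices may be used. Suppose that $m\ge p+3$ and $h_i<1$. Take orthogonal vectors $b_1=(I-H)\iota_i,b_2,b_3$ of equal length in $\mathcal C(X)^\perp$. Let $P_k$ be orthogonal, fix $\mathcal C(X)$ pointwise, and send $b_1$ to $b_k$. The matrix $L$ with rows $b_k'/|b_1|^2$ then satisfies the equations in (C0). The factors two and three in Theorem 2 are therefore the cost of weakening normality to exchangeability.

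The gain in (3) is small. Our second goal is to obtain the full benefit of borrowing strength while keeping properties (i)–(iii).

A *rule* is a possibly randomized interval $K(r)$, $r\in\mathbb R$, whose length is always less than $2z\sqrt{D_i}$. For $u_i\sim F$, define the oracle length

$$\ell(F)=\inf\big\{E|K(u_i+e_i)|:\ K\text{ is a rule},\ \Pr\{u_i\in K(u_i+e_i)\}\ge1-\alpha\big\}.$$

Under i.i.d. effects and known $\beta$, the other areas supply only independent randomization. Every interval with (i)–(ii) therefore has expected length at least $\ell(F)$.

**Theorem 3.** Under R1–R2, there are $m_0$ and randomized intervals $I_i^*$ that have properties (i)–(iii) for every $m\ge m_0$, and for which
$$E|I_i^*|\longrightarrow\ell(F)\qquad(m\to\infty)$$
whenever the $u_j$ are i.i.d. with a fixed law $F$ of finite variance.

For $F=N(0,A)$ with $A>0$, the limit is the Bayes length $2z\sqrt{g_{1i}(A)}$. Indeed, an interval of length $l$ has posterior coverage at most $2\Phi\{l/(2\sqrt{g_{1i}})\}-1$, which is concave in $l$. Thus protection against all exchangeable laws has no first-order cost under the normal model.

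The converse in Theorem 1 uses random permutations of fixed effects. The last theorem shows that an obstruction proportional to $p$ remains under independence.

**Theorem 4.** Let $2\le p<m\le2p$. Suppose that the rows $x_j$, $j\ne i$, are rational and span $\mathbb R^p$. For almost every value of the $p-1$ covariates of area $i$, no interval with properties (ii)–(iii) has coverage at least $1-\alpha$ for all i.i.d. effects with mean zero and finite variance.

The proofs of Theorems 2–4 are also in Appendix A.

## 3 Examples

### 3.1 Continuous covariates

The simulations of Hirose (2017) have $m=15$, an intercept, and one covariate drawn from continuous distributions. Such a design satisfies (C0) with probability one, however large an individual leverage may be.

If further generic covariates are added, the condition $m>p+4$ holds up to $p=10$. By Theorem 2, however, properties (i)–(iii) can be attained only up to $p=4$, and properties (i)–(ii) only up to $p=7$.

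For a generic design with $m>3p$, one augmented regression serves all areas. Let $M_P$ be the orthogonal projector onto $\mathcal C(X,PX,P^2X)^\perp$, and let $E_i=(\iota_i,P\iota_i,P^2\iota_i)$. Then $L=(E_i'M_PE_i)^{-1}E_i'M_P$ can be used in (3), and no iteration is needed.

### 3.2 Replicated covariates

Special designs can avoid the thresholds. If two other areas have the same covariates as area $i$, transpositions with those areas give (C), whatever the value of $p/m$.

If four distinct areas $j_1=i,j_2,j_3,j_4$ share their covariates, then (C0) holds. Take $P_k$ to exchange $i$ and $j_k$, and let $L$ have rows $(\iota_{j_k}-\iota_{j_4})'$.

## 4 Conclusion and Discussion

Under exchangeable random effects and normal sampling errors with known variances, the design alone determines whether a valid always-shorter interval exists. For an intercept and generic covariates, the critical average leverage is $1/2$, or $1/3$ for equivariant intervals. Under R1–R2 and for large $m$, these finite-sample guarantees are compatible with asymptotically oracle length.

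The constants $\epsilon_0$ and $m_0$ have not been evaluated, and Theorem 3 is an attainability result rather than a tuned method. For i.i.d. effects, our sufficient conditions remain valid and Theorem 4 supplies an obstruction, but we have not determined the exact criterion for that smaller class.

## Appendix A. Proof of Theorems

We rescale so that $D_i=1$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

### A.1 Theorem 1(1)

Let $\epsilon\le1/2$. Property (ii) is immediate. Under (C0), each $w_k$ is unchanged by $y\mapsto y+Xb$, which gives (iii). It remains to prove (4).

Put
$$\gamma_k(x)=\frac{\partial}{\partial x_k}\frac{x_k}{Q(x)}=\frac1{Q(x)}-\frac{2x_k^2}{Q(x)^2}.$$
Differentiation and $Q\ge\epsilon^{-2}$ give

$$|\gamma_k|\le1/Q,\qquad|\nabla\gamma_k|\le C\epsilon/Q,\qquad|\nabla\log Q|\le\epsilon,\qquad\sum_{k=1}^3\gamma_k\ge1/Q.\tag{5}$$

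The vectors $\xi_k=w_k-e_if_k$ are jointly independent of $e_i$. Condition on them, and define
$$G(t)=\epsilon\sum_k\frac{\xi_{kk}+t}{Q(\xi_k+tf_k)},\qquad V(t)=\sum_k\frac1{Q(\xi_k+tf_k)},\qquad G_\pm=G\mp z\epsilon^2V.$$
The interval covers $\theta_i$ exactly when $-z+G_-(e_i)\le e_i\le z+G_+(e_i)$. Moreover,
$$|G_\pm|\le C\epsilon\sqrt V\le C\epsilon^2,\qquad|G_\pm'|\le C\epsilon V\le C\epsilon^3,\qquad V(t)\le e^{|t|}V(0).$$

For small $\epsilon$, both functions $t-G_\pm(t)$ are increasing. The coverage event is then $-z+\Delta_-\le e_i\le z+\Delta_+$, where $\Delta_\pm=G_\pm(\pm z+\Delta_\pm)$. The preceding bounds give
$$\Delta_\pm^2=O(\epsilon^2V(0)),\qquad\Delta_\pm=G(\pm z)+O(\epsilon^2V(0)),$$
and (5) gives $G(z)-G(-z)=2zG'(0)+O(\epsilon^2V(0))$. Taylor expansion of $\Phi$ shows that the conditional coverage is

$$1-\alpha+2\epsilon z\phi(z)\sum_k\gamma_k(\xi_k)+O(\epsilon^2V(0)).\tag{6}$$

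Write $\xi_k=v_k+n_k$, where $v_k=LP_k\theta$ and $n_k=LP_k(e-e_i\iota_i)$. The vector $n_k$ is centered normal, independent of $v_k$, with covariance at most $\|L\|^2\max_jD_j$ times the identity. By (5),
$$\frac1{Q(\xi_k)}\le\frac{e^{|n_k|}}{Q(v_k)},\qquad|\gamma_k(\xi_k)-\gamma_k(v_k)|\le\frac{C\epsilon|n_k|e^{|n_k|}}{Q(v_k)}.$$
By (C) and exchangeability, $v_1,v_2,v_3$ have the same law. Taking expectations in (6) and using the last inequality in (5), we find that the coverage is at least
$$1-\alpha+\{2\epsilon z\phi(z)-C\epsilon^2\}\,E[1/Q(v_1)].$$
This proves (4) for small $\epsilon$. ∎

### A.2 Theorem 1(2) and (3)

Represent a confidence set by the Borel function $\psi(y,t)\in[0,1]$ giving the probability that it contains $y_i-t$. The direct interval corresponds to $\psi_0(t)=1\{|t|\le z\}$. For fixed $\theta\in\mathbb R^m$, define
$$R(\theta)=\phi(z)\Big\{E\!\int\psi(\theta+e,t)\,dt-2z\Big\}-\big\{E\psi(\theta+e,e_i)-(1-\alpha)\big\},$$
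$$\delta(y)=\int|\psi(y,t)-\psi_0(t)|\,|\phi(t)-\phi(z)|\,dt,\qquad\bar\delta(\theta)=E\delta(\theta+e).$$
The function $R$ is bounded below. Unless $\psi=\psi_0$ almost everywhere, $\bar\delta$ is positive everywhere.

Appendix B proves that, for every $\theta$ and every nonnegative $\eta\in C^1(\mathbb R)$ with $\eta,\eta'\in L^2$,

$$\frac12\int\bar\delta(\theta+s\iota_i)\eta(s)^2\,ds\le\int R(\theta+s\iota_i)\eta(s)^2\,ds+C\int\eta'(s)^2\,ds,\tag{7}$$

where $C$ depends only on $z$.

Suppose that $\psi$ satisfies the coverage and length assumptions but is not almost everywhere equal to $\psi_0$. We shall deduce (C), or (C0) in the equivariant case.

*Step 1: one procedure for each permutation.* For $\vartheta=(u,\beta)\in\mathbb R^{m+p}$ and a permutation matrix $P$, put
$$T_P\vartheta=P'u+X\beta,\qquad b_P=(P\iota_i,0).$$
The map $T_P$ is onto, and $T_Pb_P=\iota_i$. Define
$$N_P=\{(-PX\beta,\beta):\beta\in\mathbb R^p\}\quad\text{in part 2},\qquad N_P=\mathcal C(PX)\times\mathbb R^p\quad\text{in part 3}.$$
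In either case, $\psi$ is invariant under translations of $y$ by $T_PN_P$, since this space is $\{0\}$ or $\mathcal C(X)$, respectively.

Consider families $(\psi_P)$ of procedures, with corresponding functions $R_P$ and $\bar\delta_P$. Call a family *feasible* if

$$\sum_P\int R_P(T_P\vartheta)f(\vartheta)\,d\vartheta\le0\quad\text{for every probability density }f.\tag{8}$$

Call $P$ *active* if $\psi_P$ is not almost everywhere equal to $\psi_0$. A uniformly permuted fixed vector is exchangeable. Hence the family $\psi_P=\psi$ is feasible, and all its members are active.

*Step 2: averaging.* Given a feasible family and a subspace $N\subset\mathbb R^{m+p}$, let $\mu_n$ be the uniform law on the ball of radius $n$ in $N$. The family
$$\psi_P^{(n)}(y,t)=\int\psi_P(y+T_P\nu,t)\,d\mu_n(\nu)$$
is feasible. Along a subsequence, all its members converge weak-* in $L^\infty(\mathbb R^{m+1})$.

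When $\vartheta$ has a density, so does $(T_P\vartheta+e,e_i)$. Integrated coverage is therefore weak-* continuous. Integrated length is weak-* lower semicontinuous, as is seen by truncating the $t$-integral. The limiting family is thus feasible.

For each $\nu\in N$, the total variation distance between $\mu_n$ and its translate by $\nu$ tends to zero. Hence the limiting $\psi_P$ is invariant under $T_PN$ as an element of $L^\infty$. It retains its previous translation invariances. A member that was already invariant under $T_PN$ is unchanged.

*Step 3: iteration.* Start with $W=\{0\}$. We maintain a feasible family, with at least one active member, in which each $\psi_P$ is invariant under $T_P(W+N_P)$.

If some active $P$ has $N_P\not\subset W$, apply Step 2 with $N=N_P$ and replace $W$ by $W+N_P$. That member is unchanged, so it remains active. Since $\dim W$ increases, the process stops. At that point

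$$N_P\subset W\quad\text{for every active }P.\tag{9}$$

*Step 4: three directions are necessary.* Suppose that the active $b_P$ span at most two dimensions modulo $W$. Write $\mathbb R^{m+p}=U\oplus W\oplus U'$, with $\dim U\le2$ and every active $b_P$ in $U\oplus W$.

In these coordinates, take $\eta=\eta_1\eta_2\eta_3$, with smooth, nonnegative, compactly supported factors. Require $\eta_1=1$ on the unit ball of $U$, and $\int\eta_2^2=\int\eta_3^2=1$. Keep $\eta_3$ fixed. Apply (7) on lines parallel to $b_P$, sum over active $P$, and use (8). Inactive members contribute zero to (8), so
$$\sum_{P\ \mathrm{active}}\int\bar\delta_P(T_P\vartheta)\eta(\vartheta)^2\,d\vartheta\le C\Big\{\int|\nabla\eta_1|^2+\int\eta_1^2\int|\nabla\eta_2|^2\Big\}.$$

By invariance under $W$, the left side has a positive lower bound independent of $\eta_1$ and $\eta_2$. Since $\dim U\le2$, we can make $\int|\nabla\eta_1|^2$ arbitrarily small. In dimension one, use a dilated cutoff. In dimension two, use a smooth cutoff of $\log|x|/\log n$. We then dilate $\eta_2$ to make the other term arbitrarily small. In dimension zero the corresponding gradient term is absent. This is a contradiction.

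Thus there are active $P_1,P_2,P_3$ whose vectors $b_{P_k}$ are independent modulo $W$. Choose a linear map $(u,\beta)\mapsto Lu+\Gamma\beta$ that vanishes on $W$ and sends $b_{P_k}$ to $f_k$. Then $LP_k\iota_i=f_k$. By (9), $LP_kX=\Gamma$ in part 2, and $LP_kX=0$ in part 3. These are (C) and (C0). ∎

### A.3 Theorem 2

Fix $P_1=I$, $P_2$ and $P_3$. For $v\in\mathbb R^m$, define a block of $s$ columns by
$$
B(v)=\begin{cases}(P_2v-v,\ P_3v-v),&s=2,\quad\text{for (C)},\\ (v,\ P_2v,\ P_3v),&s=3,\quad\text{for (C0)}.\end{cases}
$$
Let $v_1,\dots,v_{p-1}$ be the columns of $Z$. By (2), the relevant condition holds for these permutations exactly when appending $B(\iota_i)$ to

$$(\mathbf 1,B(v_1),\dots,B(v_{p-1}))\tag{10}$$

raises the rank by $s$. For (C), this uses the facts that all block columns are orthogonal to $\mathbf 1$ and that $\iota_i$ is not.

Let $r$ be the maximum rank of (10) over $Z$. It is attained outside a proper algebraic set. Exclude these sets for all the finitely many choices of permutations.

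If the condition holds at a remaining $Z$, we obtain a matrix of rank $r+s$ consisting of $\mathbf 1$ and $p$ blocks. Deleting *any* one block leaves a matrix of the form (10), whose rank is at most $r$. Each block is therefore independent modulo all the other columns. It follows that all $sp+1$ columns are independent, so $m\ge sp+1$.

Conversely, let $m\ge sp+1$ and $P_k=P^{k-1}$, where $P\iota_j=\iota_{j+1}$ cyclically. By cyclic relabeling, take $i=1$. Set $v_k=\iota_{sk+1}$ for $k=1,\dots,p-1$.

- If $s=3$, the blocks, including $B(\iota_1)$, consist of $\iota_1,\dots,\iota_{3p}$.
- If $s=2$, they consist of the signed edge vectors of a tree on $\{1,\dots,2p+1\}$.

In both cases these columns and $\mathbf 1$ are independent. Some minor of order $sp+1$ is thus a nonzero polynomial in $Z$, and the condition holds outside its zero set. Exclude these zero sets for all $i$ and apply Theorem 1. ∎

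### A.4 Theorem 3

*Step 1: a fallback interval.* Reparametrize so that $x_j=(1,\tilde x_j')'$, with $\sum\tilde x_j=0$ and $\sum\tilde x_j\tilde x_j'=mI$. By R1, $|x_j|^2\le C_0$.

Choose disjoint triples of areas $(j_{l1},j_{l2},j_{l3})$, $l=0,\dots,t$, with $j_{01}=i$ and the other entries drawn at random. Put
$$v_l=(1,\tilde x_{j_{l1}}',\tilde x_{j_{l2}}',\tilde x_{j_{l3}}')'.$$
Under sampling with replacement from all areas, $v_1,\dots,v_t$ would be bounded and i.i.d. with second moment matrix $I$. The actual law differs by $O(t^2/m)$ in total variation. Hence, for a fixed large $t$ and all large $m$, some choice has $\sum_{l=1}^tv_lv_l'\ge I$. For this choice, $\sum_{l=0}^ta_lv_l=0$ for coefficients with $a_0=1$ and $|a|\le C$.

Let the $k$th row of $L$ be $\sum_la_l\iota_{j_{lk}}'$, and let $P_k$ exchange $j_{l1}$ and $j_{lk}$ for every $l$. Then (C0) holds, $\|L\|\le C$, and $L$ has at most $k_0=3(t+1)$ nonzero columns. By Theorem 1, a fixed $\epsilon$ gives

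$$\Pr(\theta_i\in I_i^S)\ge1-\alpha+c\,E(1+|Lu|^2)^{-1}.\tag{11}$$

*Step 2: a countable list of rules.* For a rule $K$ whose values are open intervals, put
$$c_K(v)=\Pr\{v\in K(v+e_i)\},\qquad l_K(v)=E|K(v+e_i)|.$$
Writing these as integrals against $\phi(r-v)\,dr$ shows that $l_K$ is bounded and continuous, and, by Fatou's lemma, that $c_K$ is lower semicontinuous. Therefore

$$\int c_K\,dF>1-\alpha,\qquad\int l_K\,dF<q\tag{12}$$

defines a weakly open set of laws $F$.

If $F$ has finite variance and $\ell(F)<q$, some such rule satisfies (12). Indeed, the rule $(1-\tau)r\pm z(1-\tau^2)$ has coverage $1-\alpha+2z\phi(z)\tau+O(\tau^2)$, which exceeds $1-\alpha$ for small $\tau>0$. Use it with small probability and a nearly optimal rule otherwise, and enlarge slightly to open intervals.

Let $\chi_F$ be the characteristic function of $F$, and put $\|\chi\|_*=\int|\chi(\omega)|e^{-C_0\omega^2}d\omega$. The distance $\|\chi_F-\chi_{F'}\|_*$ metrizes weak convergence. By separability, there is a countable list $(F_j,r_j,K_j,q_j)$, with $r_j>0$, having two properties.

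- Relation (12) holds for $(K_j,q_j)$ throughout the ball of radius $3r_j$ about $F_j$.
- If $F$ has finite variance and $q>\ell(F)$ is rational, then $\|\chi_F-\chi_{F_j}\|_*<r_j$ for some $j$ with $q_j=q$.

*Step 3: the interval at stage $M$.* Let $\hat u=(I-H)y$, and let $\hat\beta_{(i)}$ be the least squares estimator without area $i$. Put
$$\hat\chi(\omega)=\frac1m\sum_{l=1}^m\exp\big(\sqrt{-1}\,\omega\hat u_l+\omega^2D_l/2\big).$$
Fix a positive integer $M$, and draw an independent $U$ uniformly from $(1,2)$. Call $j\le M$ *eligible* if
$$|\hat u|^2\le mMU\qquad\text{and}\qquad\|\hat\chi-\chi_{F_j}\|_*<r_jU.$$
If no index is eligible, report $I_i^S$. Otherwise, take the first eligible $j$ that minimizes $q_j$ and report

$$x_i'\hat\beta_{(i)}+K_j(y_i-x_i'\hat\beta_{(i)}).\tag{13}$$

This procedure has properties (ii) and (iii).

Every exchangeable law is a mixture of laws $u=\Pi a$, where $a\in\mathbb R^m$ is fixed and $\Pi$ is a uniform random permutation matrix. It suffices to treat these laws. Absorbing the mean into the intercept, we assume $\mathbf 1'a=0$. Let $F_a$ be the empirical law of the entries of $a$. Choose $M'\ge M$ sufficiently large in terms of $M$ and $C_0$.

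*Step 4: the case $|a|^2>M'm$.* Put $\rho=|(I-H)\Pi a|$, and let $\rho_*\le|a|$ be its minimum over permutations. With probability at least $m^{-k_0}$, the vector $\Pi a$ agrees with a minimizer in all coordinates used by $L$. Since $LX=0$, this implies $|L\Pi a|\le C\rho_*$. The excess coverage in (11) is therefore at least

$$c\,m^{-k_0}/(1+\rho_*^2).\tag{14}$$

We next show that

$$\Pr(\rho\le|a|/2)\le Ce^{-cm}.\tag{15}$$

A unit vector $v\in\mathcal C(X)$ has $\|v\|_\infty^2\le C_0/m$. Write $v'\Pi a=\sum_ja_jv_{\sigma(j)}$, which has mean zero. Reveal the values $\sigma(j)$ in decreasing order of $|a_j|$. Coupling by a transposition with a later index bounds the corresponding martingale difference by $4|a_j|\|v\|_\infty$. Azuma's inequality gives
$$\Pr(|v'\Pi a|\ge\tau|a|)\le2\exp\{-\tau^2m/(32C_0)\}.$$
Applying this to an orthonormal basis of $\mathcal C(X)$ proves (15).

An index can be eligible only if $|e|+\sqrt{2Mm}\ge\rho$. Given $\Pi$, this event has probability at most $Cm/(1+\rho_*^2)$ by Markov's inequality. If $\rho>|a|/2$, its probability is at most $e^{-c|a|^2}$, by the normal tail bound and the choice of $M'$.

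Together with (15), these bounds show that we depart from $I_i^S$ with probability at most $Cme^{-cm}/(1+\rho_*^2)$. For large $m$ this is less than (14), uniformly in $a$. The coverage is thus at least $1-\alpha$.

*Step 5: the case $|a|^2\le M'm$.* Consider any sequence of such vectors and of designs satisfying R1–R2, with $m\to\infty$. Along a subsequence, $F_a$ converges weakly to some $F$, and $(|a|^2+\sum D_l)/m$ converges to some $s$.

The vector $u+e$ has mean zero and covariance at most $CI$. Hence
$$E|H(u+e)|^2\le C,\qquad E\{x_i'(\hat\beta_{(i)}-\beta)\}^2\le Ch_i/(1-h_i)\to0.$$
If $\hat u_l$ is replaced by $u_l+e_l$, then $\hat\chi(\omega)$ is, given $\Pi$, an average of independent terms with overall mean $\chi_{F_a}(\omega)$. Consequently,
$$E|\hat\chi(\omega)-\chi_{F_a}(\omega)|\le C(1+|\omega|)e^{C_0\omega^2/2}m^{-1/2}.$$
Thus $\|\hat\chi-\chi_F\|_*\to0$ and $|\hat u|^2/m\to s$ in probability. Also, $\theta_i-x_i'\hat\beta_{(i)}$ converges in law to $F$.

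With probability tending to one, the choice among the $M+1$ candidate intervals therefore agrees with a fixed function of $U$. Every index selected by that function has $\|\chi_F-\chi_{F_j}\|_*\le2r_j$.

For a fixed such index, (13) has coverage $Ec_{K_j}(\theta_i-x_i'\hat\beta_{(i)})$, because $e_i$ is independent of the argument. By (12) and lower semicontinuity, its lower limit exceeds $1-\alpha$. The same is true of $I_i^S$, by (11) and $E|Lu|^2\le C$. Since $U$ is independent of the data, the overall coverage has lower limit greater than $1-\alpha$.

Suppose in addition that $|a|^2/m\le M-C_0$ and $\|\chi_{F_a}-\chi_{F_j}\|_*\le r_j$ along the sequence, for some $j\le M$. Then $j$ is eligible with probability tending to one. By (12), the upper limit of the expected length is less than $q_j$.

The sequence was arbitrary. Together with Step 4, this gives a number $m_0(M)$ such that, for $m\ge m_0(M)$, property (i) holds, and the expected length is at most $q_j$ whenever the two additional conditions hold.

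*Step 6: conclusion.* Let $M=M(m)\to\infty$ slowly enough that $m\ge m_0(M(m))$, and call the resulting interval $I_i^*$. Let the effects be i.i.d. with a law $F$ of finite variance, which we may center. Take a rational $q>\ell(F)$ and the corresponding $j$ from Step 2.

By the law of large numbers, the centered effects satisfy both additional conditions with probability tending to one. Since lengths are bounded, $\limsup E|I_i^*|\le q$. Let $q\downarrow\ell(F)$ and use the lower bound stated before Theorem 3. ∎

### A.5 Theorem 4

Put $d=p-1$ and $x_j=(1,\tilde x_j')'$. After rescaling columns, $\tilde x_j\in\mathbb Z^d$ for $j\ne i$. Let $\zeta=(1,-\tilde x_i')'$ and $\kappa=1/d+1/(16d^2)$.

Since $\sum_nn^{-d\kappa}<\infty$, the Borel–Cantelli lemma shows that almost every $\tilde x_i$ satisfies $\operatorname{dist}(n\tilde x_i,\mathbb Z^d)\ge cn^{-\kappa}$ for all $n\ge1$, with some $c>0$. For such $\tilde x_i$,

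$$\operatorname{dist}(l,\mathbb R\zeta)\ge c|l|^{-\kappa}\qquad(0\ne l\in\mathbb Z^p).\tag{16}$$

For large $N$, put $\Lambda=N^{d-1/4}$ and $u_j=\Lambda k_j+g_j$. Here all variables are independent, $g_j\sim N(0,1)$, and $\Pr(k_j=n)\propto e^{-n^2/(2N^2)}$ for $n\in\mathbb Z$. These effects are i.i.d. with mean zero and finite variance.

Define an injective linear map $J:\mathbb Z^p\to\mathbb Z^m$ as follows. For $\gamma=(\gamma_0,\tilde\gamma)$, set $(J\gamma)_i=\gamma_0$ and $(J\gamma)_j=\tilde x_j'\tilde\gamma$ for $j\ne i$. Then
$$J\gamma\equiv(\zeta'\gamma)\iota_i\pmod{\mathcal C(X)}.$$
Condition on the coset $k^0+J\mathbb Z^p$ containing $k$, and on $g_j$ for $j\ne i$. Write $k=k^0+J\gamma$. Modulo $\mathcal C(X)$, the vector $u$ is now a constant plus $T\iota_i$, where $T=\Lambda\zeta'\gamma+g_i$.

The conditional probabilities of $\gamma$ are proportional to a normal density with covariance $N^2(J'J)^{-1}$ and a mean depending on the coset. If $\chi$ is the characteristic function of that normal law, Poisson summation gives
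$$E\exp(\sqrt{-1}\,\omega'\gamma)=\frac{\sum_{l\in\mathbb Z^p}\chi(\omega-2\pi l)}{\sum_{l\in\mathbb Z^p}\chi(-2\pi l)},\qquad|\chi(\omega)|\le e^{-cN^2|\omega|^2}.$$

Take $\omega=s\Lambda\zeta$ with $|s|\le N^{1/8}$. For $0<|l|\le CN^{d-1/8}$, (16) gives $|\omega-2\pi l|\ge cN^{-1+1/(16d)}$. For larger $l$, we have $|\omega-2\pi l|\ge|l|$. The terms with $l\ne0$ therefore contribute $O(N^{-r})$ for every $r$. For $|s|>N^{1/8}$, the characteristic function of $T$ is bounded by the factor $e^{-s^2/2}$ from $g_i$.

By Fourier inversion, the conditional density of $T$ is uniformly within $O(N^{-r})$, for every $r$, of a normal density with variance
$$\tau^2\asymp\Lambda^2N^2=N^{2p-1/2}.$$
Integrating within $N\tau$ of the normal mean and bounding the normal tail gives the same conclusion in total variation. These bounds are uniform in the conditioning.

Suppose that an interval has (ii), (iii) and the stated coverage. Its functions $R$ and $\bar\delta$ from Appendix A.2 are bounded and invariant under $\mathcal C(X)$, and $ER(u)\le0$. Apply (7) with $\eta^2$ equal to the approximating normal density, so that $\int\eta'^2=1/(4\tau^2)$. Averaging over the conditioning gives
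$$E\bar\delta(u)\le CN^{-2p+1/2}.$$

On the other hand, $k_1=\dots=k_m$ with probability at least $cN^{1-m}$. On this event, $u\equiv g$ modulo $\mathcal C(X)$. Since $m\le2p$,
$$E\bar\delta(u)\ge cN^{1-2p}E\bar\delta(g).$$
Letting $N\to\infty$ yields $E\bar\delta(g)=0$. The interval therefore equals $I_i^D$ almost everywhere, contrary to (ii). ∎

## Appendix B. Proof of inequality (7)

Condition on $e_j$, $j\ne i$, and change variables to $x=s+e_i$. We then regard $\psi$ and $\delta$ as functions of $x$. Put $M(x)=\int\phi(t)\eta(x-t)^2dt$, which is positive unless $\eta=0$. For fixed $x$, let
$$k(t)=\eta(x-t)/\sqrt{M(x)},\qquad\mathcal E(x)=\int k'(t)^2\phi(t)\,dt.$$
Then $\int k^2\phi=1$ and $\int M\mathcal E\,dx=\int\eta'^2$.

Since $(\psi-\psi_0)\{\phi(z)-\phi(t)\}\ge0$, the integral of $R\eta^2$ equals
$$\int M(x)\Big\{\delta(x)-\int(\psi-\psi_0)\,\phi\,(k^2-1)\,dt\Big\}dx.$$
The integral of $\bar\delta\eta^2$ equals $\int M\delta\,dx$. It is therefore enough to show that, for each $x$,

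$$\int|\psi-\psi_0|\,\phi\,|k^2-1|\,dt\le\delta/2+C\mathcal E.\tag{17}$$

The left side is at most 2, so we may assume that $\mathcal E$ is smaller than a fixed constant depending on $z$. The Gaussian Poincaré inequality, $\int k^2\phi-(\int k\phi)^2\le\mathcal E$, and $k\ge0$ give $|\int k\phi-1|\le\mathcal E$. By the Cauchy–Schwarz inequality,
$$|k(t)-k(0)|\le\Big(\mathcal E\int_0^{|t|}\frac{dr}{\phi(r)}\Big)^{1/2}\le C\sqrt{\mathcal E/\phi(t)}.$$
Integration against $\phi$ gives $|k(0)-1|\le C\sqrt{\mathcal E}$. Thus $\sqrt\phi\,|k-1|\le C\sqrt{\mathcal E}$, and so $\phi|k^2-1|\le C_1\sqrt{\mathcal E}$ for all $t$.

The left side of (17), minus $\delta/2$, is consequently at most
$$\int\Big(C_1\sqrt{\mathcal E}-\tfrac12|\phi(t)-\phi(z)|\Big)_+dt.$$
Because $\phi'(\pm z)\ne0$, for small $\mathcal E$ the integrand vanishes outside a set of measure $O(\sqrt{\mathcal E})$. The integral is therefore $O(\mathcal E)$, which proves (17). ∎
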